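# Typical $m$-irreducible decompositions of numerical semigroups and the iterated logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many $m$-irreducible numerical semigroups are needed to decompose a typical numerical semigroup with large multiplicity $m$. If the semigroups with multiplicity $m$ are ordered by Frobenius number, the answer is $(1+o(1))\,m\log^*m/\log m$, where $\log^*$ is the iterated logarithm. If they are ordered by genus, it is $\pi^2/12$ times that quantity. The same holds for decompositions into irreducible numerical semigroups. First, we turn the question into a set covering problem attached to a random point of the Kunz cone. Then, we obtain the lower bound from the structure of sets with small sumset. Finally, we build a decomposition of matching size from arithmetic progressions.

*Keywords:* numerical semigroups, irreducibility, multiplicity, Kunz cone, set covering.

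*MSC:* 20M14, 90C27, 60C05, 11P70.

## 1. Introduction

Writing an algebraic problem as a discrete optimization problem gives more than an algorithm. When the instances are the integer points of a polyhedron, it also gives a notion of random instance, and one may ask for the optimal value of a typical one. The goal of this paper is to find that value for a set covering problem from the theory of numerical semigroups.

A numerical semigroup is a submonoid of $(\mathbb Z_+,+)$ with finite complement, and its multiplicity is its least positive element. It is irreducible if it is not the intersection of two strictly larger numerical semigroups. Allowing only semigroups with multiplicity $m$ gives the $m$-irreducible semigroups of Blanco and Rosales [3]. Every numerical semigroup $S$ with multiplicity $m\geq2$ is an intersection of at most $m-1$ of these. We denote by $\mathrm r(S)$ the least number needed.

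Blanco and Puerto [2] approached the computation of $\mathrm r(S)$ by integer programming over the Kunz polyhedron, followed by a set covering problem. They also tabulated the average number of components for random instances grouped by multiplicity. For irreducible decompositions, Rosales and Branco [14] gave general bounds, and Bogart and Seyed Fakhari [4] showed with two explicit families that the minimum length is unbounded. García-Sánchez and O'Neill [7] studied the set of all lengths. To our knowledge, the question suggested by the tables in [2] has not been considered: *how large is $\mathrm r(S)$ for a typical numerical semigroup with multiplicity $m$?*

In this paper we answer it asymptotically. Choose $S$ uniformly among the semigroups with multiplicity $m$ and Frobenius number at most $N$. Let $N\to\infty$, and then $m\to\infty$. We prove (Theorem 22) that
$$\mathrm r(S)\sim \frac{m\log^*m}{\log m}$$
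in probability and in mean. Here $\log$ is the natural logarithm, and $\log^*m$ is the number of times it must be applied to $m$ to reach a value at most $1$. If the genus is bounded instead of the Frobenius number, then
$$\mathrm r(S)\sim \frac{\pi^2}{12}\cdot\frac{m\log^*m}{\log m}.$$
No arithmetic condition on $m$ is needed.

The iterated logarithm arises as follows. Consider the $\varepsilon m$ largest special gaps of $S$, for small $\varepsilon$. Apart from a few exceptional gaps, a component omits $O(\varepsilon\log m)$ of them, so these gaps alone require order $m/\log m$ components. A component that comes close to this bound has a rigid additive structure. That structure prevents it from doing the same at an exponentially larger scale, and there are about $\log^*m$ scales so separated.

Section 2 recalls the results that we use. Section 3 expresses $\mathrm r(S)$ as a covering number defined by homogeneous linear inequalities, and Section 4 describes a random point of the Kunz cone. Sections 5 and 6 prove the lower and upper bounds, which are combined in Section 7.

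## 2. Preliminaries

Let $S$ have multiplicity $m$. Its Frobenius number $\mathrm F(S)$ is its largest gap, and its genus $\mathrm g(S)$ is its number of gaps. A gap $h$ is special if $S\cup\{h\}$ is a semigroup.

**Proposition 1** ([15], [3]).

(a) *If $T$ is irreducible, $x\in\mathbb Z\setminus T$ and $2x\ne \mathrm F(T)$, then $\mathrm F(T)-x\in T$.*

(b) *An $m$-irreducible numerical semigroup with Frobenius number greater than $2m$ is irreducible.*

For $i\in\mathbb Z_m=\mathbb Z/m\mathbb Z$, let $w_i$ be the least element of $S$ in the class $i$. We call $w$ the *Apéry vector* of $S$. The Kunz coordinates of [2] are $(w_i-i)/m$. An integer $z$ lies in $S$ if and only if $z\ge w_{z\bmod m}$, and
$$\mathrm F(S)=\max_i w_i-m,\qquad \mathrm g(S)=\frac1m\sum_i w_i-\frac{m-1}2 .$$
The *Kunz cone* (see [9]) is
$$\mathcal C_m=\{w\in\mathbb R_{\ge0}^{\mathbb Z_m}: w_0=0,\ w_i+w_j\ge w_{i+j}\text{ for all }i,j\},$$
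which we regard as a subset of $\mathbb R^{m-1}$.

**Theorem 2** ([16]). *The Apéry vectors of the numerical semigroups with multiplicity $m$ are the integer points $w\in\mathcal C_m$ with $w_i\equiv i\pmod m$ and $w_i>m$ for all $i\neq0$.*

We also need some additive combinatorics. For $B\subseteq\mathbb Z_m$, we write $nB$ for the $n$-fold sumset $B+\dots+B$.

**Proposition 3** (Kneser, Ruzsa; see [13], [17]). *Let $A,B\subseteq\mathbb Z_m$ be nonempty.*

(a) *If $H$ is the stabilizer of $nB$, then $|nB|\ge n|B|-(n-1)|H|$.*

(b) *$|B-B|\le|2B|^2/|B|$.*

(c) *$A\subseteq X+B-B$ for some set $X$ with $|X|\le|A+B|/|B|$.*

An event holds *with high probability* if its probability tends to $1$ as $m\to\infty$.

**Theorem 4** (Green [8, Theorem 7]). *With high probability, a uniformly random subset of $\mathbb Z_m$ contains no set $2B$ with $|B|>160\log_2m$.*

**Theorem 5** (Lev [11, Theorem 1.1]). *There is an absolute constant $c_0>0$ with the following property. If $B\subseteq\mathbb Z_m$ and $|2B|<\frac94|B|$, then one of the following holds for some subgroup $H$:*

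(i) *$B$ lies in a coset of $H$, and $|B|>c_0|H|$;*

(ii) *$B\subseteq P+H$ for an arithmetic progression $P$ with $|P|>1$ and $(|P|-1)|H|\le|2B|-|B|$;*

(iii) *$B$ meets exactly three cosets of $H$, and $3|H|\le|2B|-|B|$.*

Throughout the paper, $\Lambda=\log m$ and $K=\log^*m$. The letter $c$ denotes positive constants.

## 3. Admissible sets

As in [2] and [7], we view a decomposition as a covering of the nonzero classes modulo $m$. Here we describe the sets of the covering by inequalities in $w$ alone.

**Definition 6** (Admissible sets). Let $w\in\mathcal C_m$. A set $A\subseteq\mathbb Z_m\setminus\{0\}$ is *admissible with base* $f\in A$ if $w_a\le w_f$ for all $a\in A$, and
$$w_{f+\sum_{j=1}^n(a_j-f)}\ \ge\ w_f+\sum_{j=1}^n(w_{a_j}-w_f)\tag{1}$$
for all $n\ge1$ and all $a_1,\dots,a_n\in A$, not necessarily distinct. We denote by $\mathrm r(w)$ the least number of admissible sets that cover $\mathbb Z_m\setminus\{0\}$.

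Terms with $a_j=f$ may be deleted from (1), and the case $n=1$ is trivial. In particular, singletons are admissible.

**Proposition 7.** *Suppose that the Apéry vector of $S$ satisfies $w_i>3m$ and $w_i+w_j\ge w_{i+j}+2m$ for all $i,j\ne0$, and $|w_i-w_j|>m$ for all $i\ne j$. Then $\mathrm r(S)=\mathrm r(w)$. This is also the least number of irreducible numerical semigroups with intersection $S$.*

*Proof.* Put $h_a=w_a-m$ for $a\ne0$. Every gap of $S$ has the form $h_a-jm$ with $j\geq 0$. So a family of oversemigroups has intersection $S$ if and only if each $h_a$ is omitted by one of them. Inequality (1) says exactly that
$$z:=h_f-\sum_j(h_f-h_{a_j})\notin S.$$

Let $T\supseteq S$ be irreducible or $m$-irreducible, and suppose that it omits some $h_a$. Then $\mathrm F(T)>2m$, so $T$ is irreducible. Let $f\neq 0$ be the class of $\mathrm F(T)$, so that $h_f-\mathrm F(T)\in m\mathbb Z_+$. Put $A=\{f\}\cup\{a:h_a\notin T\}$.

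The hypotheses give $2h_a\in S$, hence $2h_a\ne\mathrm F(T)$. By Proposition 1(a), $h_f-h_a\in T$ for all $a\in A$, and in particular $w_a\le w_f$. If $z\in S$ for some $a_1,\dots,a_n\in A\setminus\{f\}$, then $h_{a_1}=z+\sum_{j\ge2}(h_f-h_{a_j})\in T$, a contradiction. Thus $A$ is admissible.

Conversely, let $A$ be admissible with base $f$. The semigroup generated by $S$ and the numbers $h_f-h_a$, $a\in A$, has multiplicity $m$ and omits $h_f$. Enlarge it to a semigroup $T$ that is maximal with these two properties. Every larger semigroup with multiplicity $m$ contains $h_f$, so $T$ is $m$-irreducible. It is irreducible by Proposition 1(b). It omits $h_a$ for every $a\in A$, because it contains $h_f-h_a$. ∎

Under these hypotheses all the $m-1$ numbers $h_a$ are special gaps.

**Example 8.** Let $S=\langle5,41,47,64,73\rangle$, so that $(w_1,\dots,w_4)=(41,47,73,64)$. The set $\{1,4\}$ is admissible with base $4$, since $w_3\ge64-2\cdot23$ and $64-3\cdot23<0$. Likewise, $\{2,3\}$ is admissible with base $3$. A corresponding decomposition is
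$$S=\langle5,23,32,41\rangle\cap\langle5,26,39,47\rangle.$$

## 4. A random point of the Kunz cone

Let $\mathcal S(m,N)$ be the set of numerical semigroups with multiplicity $m$ and with $\mathrm F(S)\le N$ (*case F*) or $\mathrm g(S)\le N$ (*case g*). We treat both cases together, with the following notation.

| | probability measure $\mu$ | $\alpha$ | $\beta=\mu[\alpha,2\alpha]$ | $\Phi(t)$, $0\le t\le1$ |
|---|---|---|---|---|
| case F | uniform on $[0,1]$ | $1/2$ | $1/2$ | $t$ |
| case g | $e^{-x}dx$ on $[0,\infty)$ | $\log2$ | $1/4$ | $2^t-1$ |

Thus $\Phi$ is the distribution function of $2-x/\alpha$ when $x$ has law $\mu$ conditioned on $[\alpha,2\alpha]$. Its derivative is nondecreasing and lies between $1/2$ and $3/2$. Put
$$I=\int_0^1\log\frac1{\Phi(t)}\,dt,\qquad \kappa=\Phi'(0)\,I.$$
In case F, $\kappa=1$. In case g, the substitution $y=2^t-1$ gives
$$\kappa=\int_0^1\frac{-\log y}{1+y}\,dy=\frac{\pi^2}{12}.$$
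From now on, $w$ is a random vector with law $\mu^{\otimes(m-1)}$ conditioned on $\mathcal C_m$.

**Lemma 9.** *Fix $m$ and let $S$ be uniform in $\mathcal S(m,N)$. As $N\to\infty$, the hypotheses of Proposition 7 hold with probability tending to $1$, and $\mathrm r(S)$ converges in distribution to $\mathrm r(w)$.*

*Proof.* By Theorem 2, the Apéry vector divided by $N$ converges in distribution to a uniform point of a polytope. This polytope is $\mathcal C_m\cap[0,1]^{m-1}$ in case F, and $\mathcal C_m\cap\{\sum w_i\le m\}$ in case g. In both cases the direction of the limit point has the same law as the direction of $w$. Almost surely the point is interior to $\mathcal C_m$ and has distinct coordinates, which gives the first claim.

The function $\mathrm r$ is invariant under scaling. Near a point with distinct coordinates only finitely many inequalities (1) matter, because the right side is negative once many $a_j$ differ from $f$. Hence $\mathrm r$ is locally constant outside a countable union of hyperplanes, and the second claim follows. ∎

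We now assume that $m$ is large, and put $\delta=m^{-1/40}$. The next auxiliary result is an analogue of a theorem of Kozma, Meyerovitch, Peled and Samotij on the metric polytope [10]. Related counts of Kunz coordinates of bounded size are due to Li [12]. The proof follows the usual pattern of container arguments.

**Proposition 10.** *With probability $1-o(1/m)$, we have $w_i\in[\alpha-\delta,2\alpha+\delta]$ for all $i\ne0$.*

*Proof.* Since $[\alpha,2\alpha]^{m-1}\subseteq\mathcal C_m$, we may discard any set of product measure $o(\beta^m/m)$.

Put $M=1$ in case F and $M=3$ in case g. In case g, $\sum w_i$ has the gamma distribution with mean and variance $m-1$, because $\mathcal C_m$ is a cone. Summing $w_j\le w_i+w_{j-i}$ over $i$ gives $w_j\le\frac2m\sum w_i$. So in both cases $\max w_i\le M$, except with exponentially small probability.

Fix such a point $w$. Let $B$ consist of $\lceil m^{2/3}\rceil$ nonzero indices with the smallest coordinates, and put $\lambda=\max_{s\in B}w_s$. For $R\subseteq\mathbb Z_m$ define
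$$b_j=\min\big(\{M\}\cup\{w_{j-s}+\lambda: s\in B,\ j-s\in R\}\big).$$
Then $w_j\le b_j$.

Let $R$ contain each index independently with probability $m^{-1/3}$. For each $j$, list the set $j-B$ in increasing order of $w$. An index $i$ on this list with $w_i+\lambda<b_j$ precedes every member of $R$ on the list, so the expected number of such $i$ is at most $m^{1/3}$. Averaging also over $s\in B$, we find $R$ and $s$ for which $X=\{i:w_i+\lambda<b_{i+s}\}$ satisfies $|R|+|X|\le2m^{2/3}$.

Put $Y=\{0\}\cup B\cup R\cup X$. For $i\notin Y$,
$$\ell_i:=\max(\lambda,\,b_{i+s}-\lambda)\le w_i\le b_i.$$
There are $\exp(O(m^{2/3}\Lambda))$ choices of $(B,R,X,s)$. For each choice, $\lambda$, $\ell_i$ and $b_i$ depend only on the coordinates in $Y$. Put $t_i=b_i-\ell_i$. With all sums taken over $i\notin Y$,
$$\sum(\lambda-t_i)\ge\sum(b_{i+s}-b_i)\ge-M|Y|.$$

For $0\le\ell<\ell+t\le M$ we have
$$\log\big(\mu[\ell,\ell+t]/\beta\big)\le t-\ell-c(t-\alpha)^2.\tag{2}$$
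In case F, the uniformly concave function $\log2t$ has tangent $2t-1$ at $\alpha$, and $2t-1\le t-\ell$. In case g, the uniformly concave function $\log(4-4e^{-t})$ has tangent $t$ at $\alpha$. This proves (2).

It follows that $\prod_{i\notin Y}\mu[\ell_i,b_i]\le\beta^{m-|Y|}e^{-\Gamma}$, where
$$\Gamma=\sum(\lambda-t_i)+\sum(\ell_i-\lambda)+c\sum(t_i-\alpha)^2.$$
By Fubini's theorem, we may discard the points with $\Gamma\ge m^{3/4}$.

For the other points, each of the three sums has absolute value $O(m^{3/4})$, since the last two have nonnegative terms. By Cauchy–Schwarz, $\sum|t_i-\alpha|=O(m^{7/8})$. Hence $|\lambda-\alpha|=O(m^{-1/8})$, and
$$\sum\big(|\ell_i-\alpha|+|b_i-2\alpha|\big)=O(m^{7/8}).$$
So, outside a set $Y'\ni0$ of $O(m^{15/16})$ indices, all coordinates lie in $[\alpha-m^{-1/16},2\alpha+m^{-1/16}]$.

Suppose now that the conclusion fails at $j\ne0$. If $w_j<\alpha-\delta$, no $i$ has both $w_i\le\alpha+\delta/2$ and $w_{i+j}\ge2\alpha-\delta/2$. If $w_j>2\alpha+\delta$, no $i$ has both $w_i$ and $w_{j-i}$ at most $\alpha+\delta/2$. Given $j$ and $Y'$, either condition restricts at least $m/4$ disjoint pairs of indices outside $Y'$. These points therefore have total product measure at most
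$$\exp\big(O(m^{15/16}\Lambda)\big)\,\beta^m(1-c\delta^2)^{m/4}=o(\beta^m/m),$$
because $\delta^2m=m^{19/20}$. ∎

In what follows we also condition on the event of Proposition 10. This changes probabilities and $\mathbb E\,\mathrm r(w)$ by $o(1)$. Define
$$u_i=\frac{2\alpha+\delta-w_i}{\alpha+2\delta}.$$
Then $u_i\in[0,1]$ for $i\ne0$, and $1<u_0\le2$. Small values of $u$ correspond to large special gaps.

**Lemma 11.**

(a) *For $X\subseteq\mathbb Z_m\setminus\{0\}$, the conditional density of $(u_i)_{i\in X}$ given the other coordinates is at most $\prod_{i\in X}\big((1+O(\delta))\Phi'(u_i)\big)$.*

(b) *On a larger probability space there are a random set $\mathcal E\ni0$ and independent variables $v_i$, $i\in\mathbb Z_m$, with distribution function $\Phi$, such that $v$ is independent of $\mathcal E$, $\mathbb E|\mathcal E|=O(\delta m)$, and $|u_i-v_i|=O(\delta)$ for all $i\notin\mathcal E$.*

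*Proof.* Let $J=[\alpha+2\delta,2\alpha-2\delta]$. In the box of Proposition 10, every inequality of $\mathcal C_m$ that involves a coordinate lying in $J$ holds automatically. Thus, given the other coordinates, every point of $J^X$ is allowed. The conditional law of $(w_i)_{i\in X}$ is then at most $(\mu/\mu(J))^{\otimes X}$, which gives (a).

Let $\mathcal E=\{i:w_i\notin J\}$. Its expected size is $O(\delta m)$ by (a). Given $\mathcal E$, the coordinates outside it are independent, with law $\mu$ conditioned on $J$. For $i\notin\mathcal E$, obtain $v_i$ from $u_i$ by the increasing map that sends its conditional law to $\Phi$. This map moves points by $O(\delta)$. For $i\in\mathcal E$, take fresh independent variables. ∎

## 5. A lower bound for the number of components

Write $V(t)=\{i:u_i\le t\}$. Let $A$ be admissible with base $f$. Then $f$ minimizes $u$ on $A$, and for $a,a_1,\dots,a_n\in A$ inequality (1) gives
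$$u_{a+\sum_j(a_j-f)}\le u_a+\sum_j(u_{a_j}-u_f)\le u_a+\sum_ju_{a_j}.\tag{3}$$
In particular, if $f+D\subseteq A\cap V(\varepsilon)$, then $f+nD\subseteq V(n\varepsilon)$ for all $n\geq 1$.

We use the scales
$$\varepsilon_0=e^{-K},\qquad\varepsilon_j=\exp(-\varepsilon_{j-1}^{-2}).$$
Let $q$ be the last index with $\varepsilon_q\ge1/\log\Lambda$. Since $\varepsilon_j^{-1}\ge\exp(\varepsilon_{j-1}^{-1})$ and $\varepsilon_j^{-3}\le\exp(\varepsilon_{j-1}^{-3})$, we have
$$K-\log^*K-O(1)\le q\le K.$$
All estimates below are uniform for $1\le j\le q$.

Fix $0<\eta<1/4$. Let $Z_0$ be the union of all cosets contained in $V(1-\eta)$ of subgroups of order at least $\sqrt\Lambda$. The following three properties hold with high probability.

* **(P1)** $|V(\varepsilon_j)|\ge(1-o(1))\Phi'(0)\varepsilon_jm$ for all $j\le q$.
* **(P2)** If $V(1/5)$ contains a translate of $2B$, then $|B|\le240\Lambda$.
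* **(P3)** $|Z_0|\le m/\Lambda$.

Property (P1) follows from Lemma 11(b), with the Chebyshev and Markov inequalities.

For (P2), Lemma 11(a) shows that $V(1/5)$ is stochastically dominated by a uniformly random subset of $\mathbb Z_m$. A translate of $2B$ has the form $2B'$ or $1+2B'$, where $B'$ is a translate of $B$. So Theorem 4 applies, to the random set and to its translate by $-1$.

For (P3), the group $\mathbb Z_m$ has at most one subgroup of each order. Lemma 11(a) then gives $\mathbb E|Z_0|\le m\sum_{n\ge\sqrt\Lambda}(1-\eta/2)^n=o(m/\Lambda)$.

**Definition 12** (Rich sets). An admissible set $A$ is *rich at scale* $j\in\{1,\dots,q\}$ if
$$|(A\cap V(\varepsilon_j))\setminus Z_0|\ge\varepsilon_j\Lambda/K^2.$$

We first show that the low part of a rich set has few possible shapes.

**Lemma 13.** *There is a family $\mathcal D$ of at most $m^{1+o(1)}$ subsets of $\mathbb Z_m$, depending only on $m$, with the following property. Assume (P2), and let $A$ have base $f$ and be rich at scale $j$. Put $\varepsilon=\varepsilon_j$. Suppose that $0\in D$, that $f+D\subseteq A\cap V(\varepsilon)$, and that $\varepsilon\Lambda/K^2\le|D|\le\Lambda/K$. Then $D\in\mathcal D$, and*
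$$|nD|\ge n\big(|D|-\sqrt\Lambda\big)\qquad\text{for }1\le n\le(1-2\eta)/\varepsilon.\tag{4}$$

*Proof.* Consider the sets $P+H$ that contain $0$, where $P$ is an arithmetic progression, $H$ is a subgroup and $|P||H|\le600\Lambda$. Such a set is determined by the difference of $P$, the numbers $|P|$ and $|H|$, and the position of a term of $P$ that lies in $H$. So there are $O(m\Lambda^3)$ of them. Each has $e^{o(\Lambda)}$ subsets of size at most $\Lambda/K$. Let $\mathcal D$ consist of all these subsets.

Choose $a\in(A\cap V(\varepsilon))\setminus Z_0$. If a subgroup $H$ lies in $nD$ with $n\le(1-2\eta)/\varepsilon$, then $a+H\subseteq V(1-\eta)$ by (3), and so $|H|<\sqrt\Lambda$. A set containing $0$ contains its stabilizer. Proposition 3(a) therefore gives
$$|nB|\ge n\big(|B|-\sqrt\Lambda\big)\qquad\text{if }0\in B\subseteq lD\text{ and }nl\le(1-2\eta)/\varepsilon.\tag{5}$$
This includes (4).

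For $l\le1/(10\varepsilon)$ we have $f+2(lD)\subseteq V(1/5)$. By (P2),
$$|lD|\le240\Lambda\le240K^2\varepsilon^{-1}|D|.$$
Suppose that $|2lD|\ge\frac94|lD|$ for every power of two $l\le\varepsilon^{-0.9}$. Since $0.9\log_2\frac94>1.05$, the next power of two would satisfy $|lD|\ge\varepsilon^{-1.05}|D|$. This is impossible, because $\varepsilon\le e^{-K}$. Hence Theorem 5 applies to $lD$ for some $l\le\varepsilon^{-0.9}$.

In cases (i) and (iii) of that theorem, $|H|\ge|D|/3\geq\Lambda^{1-o(1)}$, and $B=lD\cap H$ has at least $c|H|$ elements. In case (iii) the latter holds because $|lD|\ge\frac{12}5|H|$ and $lD$ meets only three cosets, one of them $H$. Now (5) with $n=\lceil2/c\rceil$ gives $|H|\ge2|H|-O(\sqrt\Lambda)$, a contradiction.

So case (ii) holds. Then $D\subseteq lD\subseteq P+H$, with $|P||H|\le\frac52|lD|\le600\Lambda$. ∎

Next we bound what one admissible set can cover at one scale. Put $I_\eta=\int_0^{1-2\eta}\log(1/\Phi(t))\,dt$.

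**Lemma 14.** *With high probability there is a set $Z\supseteq Z_0$, with $|Z|\le2m/\Lambda$, such that*
$$|(A\cap V(\varepsilon_j))\setminus Z|<(1+\eta)\varepsilon_j\Lambda/I_\eta$$
*for every admissible set $A$ and every $1\le j\le q$.*

*Proof.* Let $k_j=\lceil(1+\eta)\varepsilon_j\Lambda/I_\eta\rceil$. Consider the triples $(j,f,D)$ in which $f\in\mathbb Z_m$, and $D\in\mathcal D$ has size $k_j$ and satisfies (4) with $\varepsilon=\varepsilon_j$. There are at most $m^{2+o(1)}$ of them. Say that a triple *occurs* if $f+nD\subseteq V(n\varepsilon_j)$ for all $1\le n\le(1-2\eta)/\varepsilon_j$.

By (4), we can choose successively disjoint sets $X_n\subseteq nD$ of size $\lfloor k_j-\sqrt\Lambda\rfloor=(1-o(1))k_j$. By Lemma 11(a), the triple occurs with probability at most
$$\prod_n\big((1+O(\delta))\Phi(n\varepsilon_j)\big)^{|X_n|}=\exp\Big(-(1+o(1))\frac{k_jI_\eta}{\varepsilon_j}\Big)=m^{-1-\eta+o(1)}.$$
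Let $Z_1$ be the union of the sets $f+D$ over the triples that occur, and put $Z=Z_0\cup Z_1$. Then $\mathbb E|Z_1|\le m^{1-\eta+o(1)}$, so $|Z|\le2m/\Lambda$ with high probability.

Assume (P2), and suppose that $A$, with base $f$, violates the inequality at scale $j$. Then $A$ is rich at that scale. Choose a set $f+D\subseteq A\cap V(\varepsilon_j)$ of size $k_j$ that contains $f$ and a point outside $Z$. By Lemma 13 and (3), the triple $(j,f,D)$ occurs. Thus $f+D\subseteq Z$, a contradiction. ∎

The following lemma is responsible for the factor $\log^*m$.

**Lemma 15.** *With high probability, no admissible set is rich at two different scales.*

*Proof.* Assume (P2), and suppose that $A$, with base $f$, is rich at scales $i<j$. Put $\varepsilon=\varepsilon_j$ and $\rho=\varepsilon_{j-1}/K^2$, and note that $\rho\ge1/\log(1/\varepsilon)$. Richness at scale $i$ gives a set $A'\subseteq A\cap V(\varepsilon_0)$ of size $n=\lceil\rho\Lambda\rceil$.

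We first bound the number of possibilities for $A'$. Choose $D$ as in Lemma 13, of size $\lceil\varepsilon\Lambda/K^2\rceil$, and let $Q=\lfloor1/(20\varepsilon)\rfloor D$. By (4), $|Q|\ge\Lambda/(30K^2)$. By (3), both $f+2(2Q)$ and $f+2(A'-f+Q)$ lie in $V(1/5)$. So (P2) gives
$$|2Q|\le240\Lambda,\qquad|A'+Q|\le240\Lambda.$$
By Proposition 3, $A'\subseteq X+Q-Q$, where $|X|=O(K^2)$ and $|Q-Q|=O(K^2\Lambda)$. Choosing $D\in\mathcal D$, then $X$, and then a subset of $X+Q-Q$, we see that $A'$ belongs to a nonrandom family of $m^{O(K^4)}$ sets.

Next we find an unlikely event on $A'$. Let $l=\lceil\varepsilon^{-1/2}\rceil$. Fewer than $l^2$ elements of $\mathbb Z_m$ have order less than $l$, and $l^2<|D|$. So some $d\in D$ has order at least $l$. By a rule depending only on $d$, cut each coset of $\langle d\rangle$ into blocks $\{x,x+d,x+2d,\dots\}$ having between $l$ and $2l$ terms.

If a block meets $A'$, the block that follows it cyclically lies in $A'+\{0,d,\dots,4ld\}\subseteq A'+Q$. Hence $A'$ meets $b\le240\Lambda/l$ blocks, say in $n_1,\dots,n_b$ points.

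By (3), $u_{a+td}\le u_a+t\varepsilon$ for $a\in A'$ and $t\ge0$. Therefore, in each block, the numbers $u_{x+td}-t\varepsilon$ with $x+td\in A'$ form a nonincreasing sequence in $[-1,1]$.

Fix $A'$ and $d$ with $b\le240\Lambda/l$. By Lemma 11(a), the density of $(u_a)_{a\in A'}$ is at most $2^n$. So all these sequences are nonincreasing with probability at most
$$2^n\prod_{s=1}^b\frac{2^{n_s}}{n_s!}\le\frac{(4b)^n}{n!}\le\Big(\frac{4eb}{n}\Big)^n\le\varepsilon^{n/3}\le\exp\Big(-\frac{\Lambda}{3K^2\varepsilon_{j-1}}\Big).$$
Here we used the multinomial theorem and $b/n=O(\sqrt\varepsilon/\rho)$. Since $1/\varepsilon_{j-1}\ge e^K$, a union bound over the $m^{O(K^4)}$ triples $(j,A',d)$ finishes the proof. ∎

**Proposition 16.** *For every $\kappa'<\kappa$, with high probability $\mathrm r(w)\ge\kappa'mK/\Lambda$.*

*Proof.* Give each set $A\subseteq\mathbb Z_m\setminus\{0\}$ the additive weight
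$$\sum_{j=1}^q\frac{|(A\cap V(\varepsilon_j))\setminus Z|}{\varepsilon_j\Lambda}.$$
A scale at which an admissible set is not rich contributes less than $1/K^2$. By Lemmas 14 and 15, every admissible set has weight at most $(1+\eta)/I_\eta+1/K$.

By (P1), and since $|Z|=o(\varepsilon_qm)$, the whole set has weight at least $(1-o(1))\Phi'(0)mK/\Lambda$. Therefore
$$\mathrm r(w)\ge(1-o(1))\frac{\Phi'(0)I_\eta}{1+\eta}\cdot\frac{mK}\Lambda .$$
It remains to take $\eta$ small. ∎

## 6. Decomposing along arithmetic progressions

### 6.1. A set covering lemma

We need a version of the covering theorem of Frankl, Rödl and Pippenger (see [6]) for sets of logarithmic size, with no uncovered points. Results for sets of growing size appear in [1]. We prove the form that we need directly, by differentiating the covering number of a random subset.

**Lemma 17.** *Let $\mathcal H$ be a finite family, with repetitions allowed, of subsets of a finite set $\Omega$, each of size at most $k$. Suppose that every point lies in at least $\Delta>0$ members, and every two points lie together in at most $C$ members. Then, for every $M\ge2$, the set $\Omega$ can be covered by at most*
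$$\frac{|\mathcal H|}{\Delta}\Big(1+\frac2M\Big)\Big(1+\sqrt{kC(1+M)^k/\Delta}\Big)$$
*members of $\mathcal H$.*

*Proof.* We may assume that $\Omega\neq\emptyset$. For $W\subseteq\Omega$, let $\chi(W)$ be the least number of members that cover $W$. Adding one point increases $\chi$ by $0$ or $1$. Let $W$ contain each point independently with probability $p$, and put $\psi(p)=\mathbb E\chi(W)$. Then $\psi(0)=0$ and $\psi(1)=\chi(\Omega)$.

Fix $0<p<1$ and put $\sigma=\sqrt{p(1-p)}$. Consider the orthonormal expansion
$$\chi(W)=\sum_{X\subseteq\Omega}\hat\chi(X)\prod_{x\in X}\frac{1_{x\in W}-p}{\sigma}.$$
We have $\psi'(p)=\sum_x\hat\chi(\{x\})/\sigma$, and each term is nonnegative by monotonicity. By the Efron–Stein inequality [5, Chapter 3],
$$\sum_{X\ne\emptyset}\hat\chi(X)^2=\operatorname{Var}\chi(W)\le|\Omega|/4.$$

Put $\bar p=\min(p,1-p)$ and $s=\min(1,\sqrt{M\bar p})$. Independently of $W$, choose $Y\in\mathcal H$ uniformly, and form $Y'$ by keeping each point of $Y$ independently with probability $s$. Write $\pi_X=\mathbb P(X\subseteq Y)$. Since one member covers $Y'$,
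$$1\ge\mathbb E\big[\chi(W\cup Y')-\chi(W\setminus Y')\big]=\sum_{X\neq\emptyset}\hat\chi(X)\,\pi_X\,s^{|X|}\,\frac{(1-p)^{|X|}-(-p)^{|X|}}{\sigma^{|X|}}.$$

The singletons contribute at least $s\,\psi'(p)\Delta/|\mathcal H|$. For $|X|\ge2$, the fraction has absolute value at most $2\bar p^{-|X|/2}$, and $\pi_X\le C/|\mathcal H|$. Moreover, $\sum_X\pi_XM^{|X|}\le(1+M)^k$ and $|\Omega|\Delta\le k|\mathcal H|$. By Cauchy–Schwarz, the total contribution of these $X$ has absolute value at most
$$\Big(|\Omega|\sum_{|X|\ge2}\pi_X^2M^{|X|}\Big)^{1/2}\le\sqrt{kC(1+M)^k/\Delta}.$$
Thus
$$\psi'(p)\le\frac{|\mathcal H|}{s\Delta}\Big(1+\sqrt{kC(1+M)^k/\Delta}\Big).$$
The result follows because $\int_0^1s^{-1}dp=1+2/M$. ∎

### 6.2. Ladders

We now use the variables $v_i$ and the set $\mathcal E$ of Lemma 11(b). Let $h,b,L$ be positive integers with $4h<b\le L\le\Lambda$. Put $k=b-3h-1\ge h$ and $\tau=h/L$, and note that $\delta=o(\tau)$. Define the intervals
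$$J_0=[0,\tau],\qquad J_i=\Big[\frac iL+3\tau,\frac iL+4\tau\Big]\ \ (1\le i\le k),\qquad J_i=\Big[0,\frac iL\Big]\ \ (k<i\le L).$$

**Definition 18** (Ladders). A pair $(f,d)$, where $f\in\mathbb Z_m$ and $d$ is a unit of $\mathbb Z_m$, is a *ladder* if $v_{f+id}\in J_i$ for $0\le i\le L$. Its *rungs* are the points $f+id$ with $1\le i\le k$. It is *clean* if $f+id\notin\mathcal E$ for $0\le i\le2L$.

**Lemma 19.** *The rungs of a clean ladder $(f,d)$, together with $f$, form an admissible set with base $f$.*

*Proof.* Every rung $a$ has $u_a>u_f$. Take $n\ge2$ rungs $a_1,\dots,a_n$, possibly repeated, whose positions on the ladder add up to $j$. Inequality (1) requires that
$$u_{f+jd}\le\sum_su_{a_s}-(n-1)u_f.$$
The right side is at least
$$j/L+(2n+1)\tau-O(n\delta)\ge j/L+\tfrac92\tau.$$
If $j\le L$, the left side is at most $j/L+4\tau+O(\delta)$. If $L<j\le2L$, it is at most $1$, because $f+jd\ne0$. If $j>2L$, it is at most $2$. The inequality holds in each case. ∎

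**Lemma 20.** *Fix $0<\eta<1/4$, and suppose that*
$$IL\le(1-2\eta)\Lambda,\qquad b\log(6/\tau)\le\eta\Lambda,\qquad b\log(1+2/\eta)\le\eta\Lambda/2.\tag{6}$$
*Put $\gamma=\Phi'(\min(1,2b/L))$. If $m$ is large in terms of $\eta$, the expected number of admissible sets needed to cover $\{x\ne0:4h/L\le v_x<b/L\}$ is at most $(1+3\eta)\gamma m/L$.*

*Proof.* Let $p_i=\mathbb P(v_0\in J_i)$ and $P=p_0p_1\cdots p_L$. For $1\le i\le k$ we have $p_i\le\gamma\tau$, and $J_i\cap[0,1]$ has length at least $\min(h,k+1-i)/L$. The product of these $k$ lengths is at least $\tau^kh!/h^h\ge(\tau/e)^k$. Since $\Phi'\ge1/2$ and $\log(1/\Phi)$ is decreasing, (6) gives
$$P\ge(\tau/6)^b\,e^{-IL}\ge m^{-1+\eta}.$$
Let $U\geq m/\Lambda$ be the number of units of $\mathbb Z_m$. The expected number of ladders is $mUP$.

Fix $x$, and condition on a value $v_x\in[4h/L,b/L)$. The $h$ integers $i\in(Lv_x-4h,Lv_x-3h]$ satisfy $1\le i\le k$ and $v_x\in J_i$. For each of them and each unit $d$, the pair $(x-id,d)$ is a ladder with probability $P/p_i$. So the number $N_x$ of these ladders has mean at least
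$$\Delta_0=LUP/\gamma\ge m^{\eta-o(1)}.$$

Two of these events, with differences $d$ and $d'$, are independent unless $jd=j'd'$ for some $0<|j|,|j'|\le L$. Each such congruence has at most $L$ solutions $d'$. Hence each event is independent of all but $O(L^4)$ of the others, and $\operatorname{Var}N_x=O(L^4\,\mathbb EN_x)$. By Chebyshev's inequality,
$$\mathbb P\big(N_x<(1-\eta)\Delta_0\big)\le m^{-\eta+o(1)}.$$

Let $\Omega$ be the set of points to be covered that have $N_x\ge(1-\eta)\Delta_0$. We cover the other points by singletons, at an expected cost of at most $m^{1-\eta+o(1)}$.

For each ladder, put in $\mathcal H$ the set of its rungs that lie in $\Omega$. Two points are rungs of at most $L^3$ common ladders, since their positions leave at most $L$ choices for $d$. Apply Lemma 17 with $\Delta=(1-\eta)\Delta_0$, $C=L^3$ and $M=2/\eta$. By (6), $(1+M)^k\le m^{\eta/2}$, so the square root in that lemma is $o(1)$. We obtain a cover of $\Omega$ by ladders whose expected number is at most
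$$(1+o(1))\frac{1+\eta}{1-\eta}\cdot\frac{\gamma m}{L}.$$

It remains to deal with $\mathcal E$. Choose the cover by applying a fixed rule to a uniformly random translate of $v$, and then translating back. The translated vector, the translation and $\mathcal E$ are mutually independent. Hence the expected number of chosen ladders that are not clean is at most
$$O(m/L)\cdot(2L+1)\,\mathbb E|\mathcal E|/m=O(\delta m).$$
We cover their nonzero rungs by singletons, at an expected cost of $O(\delta mL)=o(m/L)$. Lemma 19 applies to the other chosen ladders. Since $(1+\eta)/(1-\eta)<1+3\eta$, the bound follows. ∎

By (6), a single type of ladder can handle a range of values whose lower end is exponentially small in terms of its upper end. This is why $K$ types are enough.

**Proposition 21.** $\mathbb E\,\mathrm r(w)\le(\kappa+o(1))\,mK/\Lambda$.

*Proof.* Fix $0<\eta<1/4$, and put $L=\lfloor(1-2\eta)\Lambda/I\rfloor$. Since $I\geq 1$, we have $L\le\Lambda$. Let $\theta_0>0$ be a constant, small in terms of $\eta$, and define
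$$\theta_j=\exp(-\theta_{j-1}^{-1/2}),\qquad h_j=\lceil\theta_jL\rceil.$$
Stop at the first $j$ with $h_j=1$. Since $\theta_j^{-1/4}\ge\exp(\theta_{j-1}^{-1/4})$, there are at most $K$ steps.

At each step with $h_j<h_{j-1}$, take $h=h_j$ and $b=4h_{j-1}\le8\theta_{j-1}L$. Then
$$b\log(6/\tau)\le8\theta_{j-1}\big(\log6+\theta_{j-1}^{-1/2}\big)\Lambda.$$
For small $\theta_0$, it follows that (6) holds and that $\gamma\le(1+\eta)\Phi'(0)$. By Lemma 20, the nonzero points with $4/L\le v_x<4\theta_0$ are covered at an expected cost of at most
$$K(1+3\eta)(1+\eta)\Phi'(0)\frac mL=(1+O(\eta))\,\kappa\,\frac{mK}\Lambda.$$

The points with $v_x<4/L$ are covered by singletons, at an expected cost of $O(m/\Lambda)$. For the points with $v_x\ge4\theta_0$, apply Lemma 20 once more, now with $b=L=\lfloor c\Lambda\rfloor$ and $h=\lfloor\theta_0L\rfloor$. Conditions (6) hold if $c$ is small in terms of $\eta$ and $\theta_0$, and the expected cost is $O_\eta(m/\Lambda)$.

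Since $K\to\infty$ and $\eta$ is arbitrary, the result follows. ∎

## 7. The size of a minimal decomposition

The two bounds together give the result announced in the introduction.

**Theorem 22.** *Let $\mathcal S(m,N)$ be the set of numerical semigroups with multiplicity $m$ and Frobenius number at most $N$, and let $\kappa=1$. Then*
$$\lim_{m\to\infty}\ \lim_{N\to\infty}\ \frac1{|\mathcal S(m,N)|}\sum_{S\in\mathcal S(m,N)}\left|\frac{\mathrm r(S)\log m}{m\log^*m}-\kappa\right|=0.$$
*If the Frobenius number is replaced by the genus, the same holds with $\kappa=\pi^2/12$. Both statements remain true if $\mathrm r(S)$ is replaced by the least number of irreducible numerical semigroups with intersection $S$.*

*Proof.* Put $\xi_m=\mathrm r(w)\Lambda/(mK)\geq 0$. By Proposition 7 and Lemma 9, the inner limit is $\mathbb E|\xi_m-\kappa|$ for either kind of decomposition. Conditioning on the event of Proposition 10 changes this by $o(1)$. Now
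$$\mathbb E|\xi_m-\kappa|=\mathbb E(\xi_m-\kappa)+2\,\mathbb E\max(\kappa-\xi_m,0).$$
The first term is at most $o(1)$ by Proposition 21, and the second tends to $0$ by Proposition 16. ∎

**Remark 23** (Scope). For each fixed $m$, almost every semigroup with multiplicity $m$ has $m-1$ special gaps, by Lemma 9. So the bound on $\mathrm r(S)$ by the number of special gaps, used in [2] and [3], is typically too large by a factor of order $\log m/\log^*m$.

The limits in Theorem 22 are taken in the stated order, and we claim nothing when $N$ is comparable to $m$. The instances in [2] are produced from random generators, which is a different distribution. For that reason, and because $\log^*m$ grows so slowly, the theorem is not a numerical prediction for their tables.

## References

[1] N. Alon, B. Bollobás, J. H. Kim and V. H. Vu, Economical covers with geometric applications, *Proc. London Math. Soc.* 86 (2003), 273–301.

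[2] V. Blanco and J. Puerto, Integer programming and $m$-irreducibility of numerical semigroups, arXiv:1101.4112.

[3] V. Blanco and J. C. Rosales, $m$-irreducible numerical semigroups, arXiv:1006.3493.

[4] T. Bogart and S. A. Seyed Fakhari, Unboundedness of irreducible decompositions of numerical semigroups, *Comm. Algebra* 53 (2025), 1361–1364.

[5] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[6] P. Frankl and V. Rödl, Near perfect coverings in graphs and hypergraphs, *European J. Combin.* 6 (1985), 317–326.

[7] P. A. García-Sánchez and C. O'Neill, Lengths of irreducible decompositions of numerical semigroups, arXiv:2602.00404.

[8] B. Green, Counting sets with small sumset, and the clique number of random Cayley graphs, *Combinatorica* 25 (2005), 307–326; arXiv:math/0304183.

[9] N. Kaplan and C. O'Neill, Numerical semigroups, polyhedra, and posets I: the group cone, arXiv:1912.03741.

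[10] G. Kozma, T. Meyerovitch, R. Peled and W. Samotij, What does a typical metric space look like?, arXiv:2104.01689.

[11] V. F. Lev, Small doubling in cyclic groups, arXiv:2010.03410.

[12] S. Li, Counting numerical semigroups by Frobenius number, multiplicity, and depth, arXiv:2208.14587.

[13] M. B. Nathanson, *Additive Number Theory: Inverse Problems and the Geometry of Sumsets*, Springer, 1996.

[14] J. C. Rosales and M. B. Branco, Decomposition of a numerical semigroup as an intersection of irreducible numerical semigroups, *Bull. Belg. Math. Soc. Simon Stevin* 9 (2002).

[15] J. C. Rosales and P. A. García-Sánchez, *Numerical Semigroups*, Springer, 2009.

[16] J. C. Rosales, P. A. García-Sánchez, J. I. García-García and M. B. Branco, Systems of inequalities and numerical semigroups, *J. London Math. Soc.* 65 (2002), 611–623.

[17] T. Tao and V. H. Vu, *Additive Combinatorics*, Cambridge University Press, 2006.
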